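# Resolution Spectra of Timed Automata with Forcible Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timed automaton with forcible events can be controlled in dense time, or as a timed discrete-event system in which each time unit consists of $N$ ticks. This paper asks for which $N$ a controllable and nonblocking supervisor exists, and calls the set of such $N$ the *spectrum* of the plant. The spectra are shown to be exactly the sets decidable in time polynomial in the value of $N$. Two clocks already realize every set decidable in time $O(N^\delta)$ with $\delta<1/3$, such as the primes. Three clocks do so if all constraints must be non-strict. The dense-time answer can be prescribed independently. Both clock numbers are optimal: with one clock all $N\ge2$ agree, and with two clocks and non-strict constraints, a supervisor for some $N\ge2$ implies one for every larger $N$. It follows that the existence of a suitable tick length is undecidable for plants with two clocks.

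## I. Introduction

Supervisory control theory restricts a discrete-event system so that it can always complete its task, without disabling uncontrollable events [1]. Brandin and Wonham extended the theory to timed discrete-event systems (TDES) [2]. There, time advances by an event *tick*, which a supervisor may suppress only when a *forcible* event can occur instead.

Timed automata (TA) [3] use real-valued clocks and need no tick. Rashidinejad, Reniers, and Fabian [4] carry forcible events over to TA and synthesize supervisors by strengthening guards and invariants. One motivation is to avoid the state-space explosion that ticks cause.

A plant of [4] thus has a dense-time control problem and, for every $N$, a TDES control problem with ticks of length $1/N$. One might expect the answers to settle down as $N$ grows. This paper determines which sequences of answers actually occur.

For verification, the tick length is well understood. With non-strict guards, integer time already gives all untimed behaviors [5]. For general TA, it is decidable whether some sampling rate preserves the untimed language [6].

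Control is known to be more delicate. Cassez, Henzinger, and Raskin [7] give plants that are controllable in dense time but at no sampling rate. They also prove that the existence of a suitable rate is undecidable, in a model whose control moves occur at the sampling instants, by storing the counters of a two-counter machine in several clocks. This is the closest earlier work. Jensen, Larsen, and Srba [8] show that discrete-time and dense-time controllability are incomparable for timed-arc Petri net games, even with non-strict guards. Two-clock timed games with binary constants are EXPTIME-hard [9].

The results of this paper are the following:

- The sets of successful $N$ form exactly the complexity class $\mathsf E$, even for non-strict guards with constants 0 and 1.
- Every set decidable in time $O(N^\delta)$, $\delta<1/3$, occurs with two clocks, and with three clocks and non-strict guards. Undecidability therefore starts at these clock numbers.
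- Below these clock numbers, the possible sets are listed completely.
- In the first two results, the dense-time answer can be chosen freely.

We know of no earlier characterization of these sets. Our two-clock construction stores no counters. It uses forcing to cut a time interval into two parts, either of which the plant may inspect, and this implements the sum of two sets of numbers. Equations with such sums describe unary conjunctive grammars [10], whose unexpected power was discovered by Jeż [11] and developed by Jeż and Okhotin [12], [13]. The word "spectrum" is borrowed from finite model theory [14], as is the idea of laying out a computation by means of addition [15].

Section II gives the definitions. Section III treats plants with few clocks, and Section IV treats arbitrary plants. Section V gives concrete spectra, and Section VI concludes. Lemmas and proofs are collected in the appendices.

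## II. Preliminaries

**Definition 1 (Plant [4]).** A plant $G$ is a deterministic TA with marked locations. Its events are either controllable or uncontrollable, and some are forcible. Guards and invariants are built by $\wedge$ and $\vee$ from comparisons of $x$ or $x-y$ with natural numbers, where $x,y$ are clocks. The plant is *closed* if all comparisons are among $\le,=,\ge$. ∎

A state $(l,u)$ consists of a location and a clock valuation satisfying its invariant. We assume that $(l_0,\mathbf 0)$, the initial state, is a state. An edge with guard $g$ and reset set $r$ leads from $(l,u)$ to $(l',u[r])$ if $u\models g$ and the latter is a state. A delay $\Delta$ leads to $(l,u+\Delta)$ if the invariant holds throughout the delay.

**Definition 2 (Tick Model).** A *time domain* $T$ is either $\mathbb R_{\ge0}$ or $T_N=\{0,1/N,2/N,\dots\}$ for an integer $N\ge1$. The plant *over $T$* has all clock values and delays in $T$. The plant over $T_N$ is denoted $G_N$, and its delay $1/N$ is the event *tick*. ∎

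A supervisor is *proper* if it is controllable and the supervised plant is nonblocking. Controllability means that uncontrollable events are never disabled, and that a delay is cut short only if a forcible event is allowed at some point of its permitted part. For $G_N$, this is the condition of [2].

**Remark 1.** Read literally, Definition 9 of [4] requires the forcible event at the start of the refused delay. The bus-pedestrian supervisor of [4] does not satisfy that reading at time 0, so we use the one above. The two readings agree for single ticks.

**Definition 3 (Admissible Set).** A set $H$ of states over $T$ is *admissible* if every $s\in H$ satisfies the following.

- **(A1)** All uncontrollable transitions from $s$ end in $H$.
- **(A2)** Either all delays from $s$ stay in $H$, or some delay stays in $H$ and can be followed by a forcible event that ends in $H$.
- **(A3)** Some path from $s$ stays in $H$ and reaches a marked location.

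A delay stays in $H$ if all of its intermediate states over $T$, including both ends, belong to $H$. The plant is *solvable* over $T$ if its initial state lies in an admissible set. ∎

Solvability is equivalent to the existence of a proper supervisor (Lemma 1).

**Example 1 (Bus-Pedestrian [2], [4]).** A bus passes uncontrollably at time 2. A pedestrian can be forced to jump from time 1 on, and must jump before the bus passes. Forcing the jump at time 1 solves this plant over every time domain.

All plants constructed below have a restricted form.

**Definition 4 (Simple Plant).** A plant is *simple* if:

- all invariants are true, and every edge has its own event;
- every guard is a conjunction of comparisons of single clocks with 0 or 1, and bounds some clock from above;
- the forcible events are exactly the controllable events; and
- controllable edges start in unmarked locations and form no cycle. ∎

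## III. Plants with Few Clocks

### A. Problem Formulation

**Definition 5 (Spectrum).** The spectrum of a plant is
$$\mathrm{Spec}(G)=\{N\ge1 \mid G_N\text{ is solvable}\}.$$ ∎

The problem is to determine which sets are spectra, and how many clocks they need.

Running times refer to deterministic multitape Turing machines that receive $N$ in binary. The class $\mathsf E$ consists of the sets decidable in time $N^{O(1)}$. The class $\mathsf P$ consists of those decidable in time $(\log N)^{O(1)}$.

### B. Set Equations

Let $U=T\cap[0,1]$. For $Y,Z\subseteq U$, put
$$Y+Z=\{s+t\mid s\in Y,\ t\in Z\}\cap U,\qquad \rho Y=\{1-s\mid s\in Y\}.$$
Let $\mathit{Pos}=U\setminus\{0\}$. Let $\mathit{Unit}$ be $\{1/N\}$ over $T_N$, and empty over $\mathbb R_{\ge0}$.

**Definition 6 (Set System).** A set system is a finite list of equations $X_i=\varphi_i$, one for each variable. Each $\varphi_i$ is built from the variables and the constants $\{0\},\mathit{Pos},\mathit{Unit}$ by $\cup,\cap,+,\rho$. Its value over $T$ is its greatest solution in subsets of $U$, which exists by monotonicity. ∎

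The sets $\varnothing$ and $U$ are expressible, and so is the difference
$$Y\ominus Z=\rho(\rho Y+Z)=\{m\in U\mid m+t\in Y\text{ for some }t\in Z\}.$$

**Property 1 (Set Systems as Plants).** Given a set system and a variable $X$, one can construct a simple two-clock plant that, over every time domain, is solvable iff the value of $X$ is nonempty. This plant is closed if $\mathit{Unit}$ is not used. In all cases, one can also construct a closed simple three-clock plant with the same property.

*Proof:* See Appendix B-A. ∎

Over $T_N$, we count in ticks when discussing set systems. Then $U=\{0,\dots,N\}$, $\mathit{Unit}=\{1\}$, and $\rho Y=\{N-s\mid s\in Y\}$. A set depending on $N$ is *definable* if it is, for all $N$, the value of a variable in one fixed system. Definable sets can serve as constants in further systems, since the greatest solution can then be computed block by block.

**Example 2 (Even Resolutions).** The only solution of $X=\{0\}\cup(X+\{1\}+\{1\})$ is the set of even numbers in $U$. Applying Property 1 to $X\cap\rho\{0\}$ gives a plant that is solvable exactly for even $N$.

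To go beyond periodic examples, we define a number that is much larger than one tick and much smaller than one time unit.

**Property 2 (Intermediate Scale).** There is a definable set that, for each $N\ge72$, is a singleton $\{W\}$ with $W\ge8$ and $W^3/8<N<9W^3$.

*Proof:* See Appendix B-B. ∎

### C. Spectra

Cutting the $N$ ticks of one time unit into rows of length $W$ gives room for a computation on input $N$.

**Theorem 1 (Two Clocks).** Let $A$ be a set of positive integers decidable in time $O(N^\delta)$, where $0<\delta<1/3$. Then $A$ is the spectrum of a simple plant with two clocks, and of a closed simple plant with three clocks. Both plants are computable from a machine for $A$ and an explicit time bound. In particular, this applies to every $A\in\mathsf P$.

*Proof:* See Appendix B-C. ∎

**Corollary 1 (Choosing a Tick).** The following hold for two-clock plants, and also for closed three-clock plants.

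1. Solvability for some $N$ is $\Sigma^0_1$-complete.
2. Solvability for all $N$ is $\Pi^0_1$-complete.
3. Solvability for all sufficiently large $N$ is $\Sigma^0_2$-complete.
4. There is a fixed plant $G$ for which solvability of $G_N$, given $N$ in binary, is EXPTIME-complete.

*Proof:* See Appendix B-D. ∎

Given Property 1, undecidability and item 4 can also be derived from the corresponding results on conjunctive grammars [12], [13]. To obtain an arbitrary prescribed set in $\mathsf P$, our proof uses the reflection $\rho$, which those grammars do not have.

Neither clock number in Theorem 1 can be lowered.

**Theorem 2 (Fewer Clocks).**

1. For a one-clock plant and $N\ge2$, $G_N$ is solvable iff $G$ is solvable in dense time. The one-clock spectra are exactly $\varnothing$, $\{1\}$, $\{2,3,\dots\}$, and $\{1,2,\dots\}$.
2. Let $G$ be closed with two clocks. If $G_N$ is solvable for some $N\ge2$, then $G$ is solvable over $T_{N'}$ for every $N'\ge N$, and in dense time. The closed two-clock spectra are exactly $\varnothing$, $\{1\}$, $\{n,n+1,\dots\}$, and $\{1\}\cup\{n,n+1,\dots\}$, for $n\ge1$.

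*Proof:* See Appendix B-E. ∎

In part 2, $N'$ need not be a multiple of $N$.

## IV. Plants with Any Number of Clocks

Without a bound on the clocks, the spectra can be characterized exactly.

**Theorem 3 (All Spectra).** For a set $A$ of positive integers, the following are equivalent:

1. $A$ is the spectrum of a plant;
2. $A$ is the spectrum of a closed simple plant;
3. $A\in\mathsf E$.

No fixed number of clocks gives all these sets.

*Proof:* See Appendix B-F. ∎

Knowing the outcome of dense-time synthesis excludes none of these spectra.

**Theorem 4 (Independence of Dense Time).** The plants in Theorems 1 and 3 can be chosen solvable in dense time. They can also be chosen unsolvable in dense time.

*Proof:* See Appendix B-G. ∎

## V. Case Study

Consider the following system, with each right-hand side intersected with $\mathit{Pos}$:
$$
\begin{aligned}
X_1&=\big((X_1+X_3)\cap(X_2+X_2)\big)\cup\{1\},\\
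X_2&=\big((X_1+X_1)\cap(X_2+X_6)\big)\cup\{2\},\\
X_3&=\big((X_1+X_2)\cap(X_6+X_6)\big)\cup\{3\},\\
X_6&=(X_1+X_2)\cap(X_3+X_3).
\end{aligned}
$$
This is a form of Jeż's example [11], [12], and $X_k$ consists of the numbers $k\cdot4^i\le N$. Property 1, applied to $X_1\cap\rho\{0\}$, gives an explicit plant that is solvable exactly when $N$ is a power of four. Starting at $N=1$, repeatedly halving the tick alternately destroys and restores the existence of a supervisor.

Similarly, since primality is in $\mathsf P$ [16], some closed three-clock plant has a proper supervisor exactly when $N$ is prime. By digitization [5], all its tick models have the same untimed language. No check of that language can reveal which tick lengths work.

## VI. Conclusion and Future Work

The existence of a supervisor can depend on the number $N$ of ticks per time unit in any way computable in time polynomial in $N$. Refinement from $N\ge2$ always preserves solvability for one-clock plants and for closed two-clock plants. With one more clock in either class, every pattern in $\mathsf P$ occurs.

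The exponent $1/3$ is not claimed to be optimal, and an exact description of the two-clock spectra remains open. It also remains to determine the spectra in the original syntax of [2], where each event has a single pair of time bounds.

## Appendix A: Technical Lemmas

**Lemma 1 (Supervisors and Admissible Sets).** A plant has a proper supervisor over $T$ iff it is solvable over $T$.

*Proof:* The plant states visited under a proper supervisor form an admissible set. Conversely, allowing exactly the transitions that stay in an admissible set containing the initial state is controllable by (A1) and (A2), and nonblocking by (A3).

This supervisor can be given a finite description. In dense time, valuations in the same extended clock region [4] enable the same edges, have equivalent successors, and pass through the same sequence of regions. Hence the closure of an admissible set under region equivalence is admissible, and it can be written as strengthened invariants. Over $T_N$, use the finite quotient described in Appendix B-F. ∎

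For a simple plant and a set $H$ of states, call a state *$H$-safe* if all its uncontrollable transitions end in $H$. Let $F(H)$ consist of the states $(l,u)$ for which one of the following holds, with delays ranging over $T$:

- $l$ is marked, and $(l,u+\Delta)$ is $H$-safe for all $\Delta$.
- $l$ is unmarked, and there is a $\Delta$ such that $(l,u+\Delta')$ is $H$-safe for all $\Delta'\le\Delta$ and a controllable transition leads from $(l,u+\Delta)$ into $H$.

The states in the greatest fixed point of the monotone operator $F$ are called *winning*.

**Lemma 2 (Simple Plants).** A simple plant is solvable iff its initial state is winning.

*Proof:* Let $H$ be admissible and $(l,u)\in H$. We show $(l,u)\in F(H)$. By (A1), all states in $H$ are $H$-safe.

If $l$ is marked, it has no forcible edge, so all delays stay in $H$ by (A2).

If $l$ is unmarked, the second alternative of (A2) gives the required $\Delta$ directly. Under the first alternative, wait until all clocks exceed 1. The resulting state is in $H$, but no edge can be enabled again, contradicting (A3).

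Thus $H\subseteq F(H)$, and all states of $H$ are winning.

Conversely, let $H=F(H)$. Taking delay zero gives (A1). In a marked location, all delays stay in $F(H)$. In an unmarked location, the states up to the witnessing delay are in $F(H)$, and the witnessing event is forcible. This gives (A2). Following witnesses reaches a marked location, since controllable edges form no cycle. This gives (A3). ∎

**Lemma 3 (Sets Given by Their Digits).** Let $Q$ be a set of positive integers whose base-4 notations form a linear context-free language. Then $Q\cap U$ and $\mathit{Pos}\setminus Q$ are definable.

*Proof:* We use three published facts.

- Trellis automata recognize all linear context-free languages, and their languages are closed under Boolean operations [17].
- If a trellis automaton recognizes the base-$k$ notations, without leading zeros, of a set $Q$, where $k\ge2$, then $\{a^m\mid m\in Q\}$ has a conjunctive grammar [12].
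- Every conjunctive language without the empty word has a grammar whose rules have the forms $X\to a$ and $X\to Y_1Z_1\,\&\cdots\&\,Y_rZ_r$ [10].

Hence both $Q$ and its complement in the positive integers have unary grammars of this form. Translate $a$, concatenation, conjunction, and alternative rules into $\{1\}$, $+$, $\cap$, and $\cup$. Intersect every right-hand side with $\mathit{Pos}$. Membership of $m$ now depends only on membership of smaller positive numbers. By induction, the system has a unique solution, and it agrees with the grammar up to $N$. ∎

## Appendix B: Proofs of Properties and Theorems

### A. Proof of Property 1

In this proof, $U\subseteq[0,1]$. Define
$$Y\circledast Z=\rho(Y+Z),\qquad \mathit{Top}=\{m\in U\mid U\cap(m,1)=\varnothing\}.$$
Then $\rho Y=Y\circledast\{0\}$, $Y+Z=\rho(Y\circledast Z)$, and $\mathit{Unit}=\rho(\mathit{Top})\cap\mathit{Pos}$.

Add the equation $X_0=X\ominus U$, so that $0\in X_0$ iff $X\ne\varnothing$. Introducing variables for subterms preserves the greatest solution. We may therefore assume that each right-hand side has one of the six forms in the table below.

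**Construction.** The clocks are $x,y$. There is a marked sink $\top$ and an unmarked sink $\bot$. Write $\mathsf c[g;r]$ for a controllable edge with guard $g$ and reset $r$, and $\mathsf u[g;r]$ for an uncontrollable one.

For each variable $V$, take marked locations $q_V,q'_V$ and the edges
$$q_V\xrightarrow{\mathsf u[y=1;\ y:=0]}q'_V\xrightarrow{\mathsf u[x=1;\ x:=0]}a.$$
They lead from $(q_V,(0,m))$ to $(a,(0,m))$ in exactly one time unit, and ensure that the plant cannot cycle without time passing. The locations $a,b,e$ are private to $V$. Their edges depend on the equation of $V$.

| Right-hand side | Marked among $a,b,e$ | Edges |
|---|---|---|
| $Y\cup Z$ | none | $\mathsf c[x=0]$ from $a$ to each of $q_Y,q_Z$ |
| $Y\cap Z$ | $a$ | $\mathsf u[x=0]$ from $a$ to each of $q_Y,q_Z$ |
| $\{0\}$ | none | $\mathsf c[y=0]$ from $a$ to $\top$ |
| $\mathit{Pos}$ | $a$ | $\mathsf u[y=0]$ from $a$ to $\bot$ |
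| $\mathit{Top}$ | $a$ | $\mathsf u[x>0\wedge y<1]$ from $a$ to $\bot$ |
| $Y\circledast Z$ | $e$ | $\mathsf c[y\le1]$ from $a$ to $b$; $\mathsf u[y\le1;\,y:=0]$ from $b$ to $\bar q_Y$; $\mathsf c[y\le1;\,x:=0]$ from $b$ to $e$; $\mathsf u[y=1;\,y:=0]$ from $e$ to $\bar q_Z$ |

Add a mirror copy of everything, exchanging $x$ with $y$ and barred with unbarred locations. The initial location is $q_{X_0}$. The plant is simple.

**Correctness.** For $m\in U$, the states $(q_V,(0,m))$ and $(\bar q_V,(m,0))$ represent the assertion $m\in V$. Started in such a state, a gadget exits only to such states or to sinks. Each gadget is acyclic, so we can evaluate $F$ backwards through it, given truth values for the assertions at its exits.

For the first four rows, the result is plainly the right-hand side. In the fifth row, $(a,(0,m))$ is winning iff no $\Delta\in T$ satisfies $0<\Delta<1-m$. This says that $m\in\mathit{Top}$.

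In the last row, suppose that $b$ is entered after delay $s_0$, and that its controllable edge is taken after total delay $s$, where $s_0\le s\le1-m$. Safety in $b$ requires $s'\in Y$ for all $s'\in T\cap[s_0,s]$. The controllable edge reaches $(e,(0,m+s))$, from which the plant can move only to $(\bar q_Z,(1-m-s,0))$. So it is necessary that
$$s\in Y\quad\text{and}\quad1-m-s\in Z$$
for some $s$. Taking $s_0=s$ shows that this is also sufficient. The condition is exactly $m\in Y\circledast Z$.

By symmetry, the two states representing an assertion are either both winning or both not. Hence the winning assertions form a solution of the system. Conversely, take any solution. Its assertions, together with the states obtained in the backward evaluations, form a set $H\subseteq F(H)$. So the winning assertions form the greatest solution, and Lemma 2 gives the claim.

**Closed version.** Only the gadget for $\mathit{Top}$ has a strict guard. Using a third clock $z$, replace its edge by $\mathsf u[y\le1;\,z:=0]$ into a new unmarked location. Give that location the edges $\mathsf c[z=0\wedge x=0]$ and $\mathsf c[z=0\wedge y=1]$ to $\top$. The state $(a,(0,m))$ is now winning iff every $\Delta\in T\cap[0,1-m]$ equals $0$ or $1-m$. This is the same condition as before. ∎

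### B. Proof of Property 2

Consider
$$Q=\{4^{3i}+2\cdot4^i\mid i\ge1\},\qquad P=\{4^j\mid j\ge0\},\qquad P'=\{2\cdot4^j\mid j\ge0\}.$$
Their base-4 notations are $\{10^{2i-1}20^i\mid i\ge1\}$, $10^*$, and $20^*$. These are linear context-free languages, so Lemma 3 applies. Below, all three sets are truncated to $U$.

By downward induction, the equation
$$B=\rho\{0\}\cup\big((B\cap(\mathit{Pos}\setminus Q))\ominus\{1\}\big)$$
has the unique solution $B=\{m\in U\mid Q\cap(m,N]=\varnothing\}$. For $N\ge72$, the set $Q\cap B$ therefore consists of the largest number $4^{3i}+2\cdot4^i\le N$.

By uniqueness of binary notation, this number is a sum of an element of $P$ and an element of $P'$ in only one way. Hence
$$\big((Q\cap B)\ominus P\big)\cap P'=\{W\},\qquad W=2\cdot4^i\ge8.$$
Maximality of $i$ gives $W^3/8+W\le N<8W^3+4W<9W^3$. ∎

### C. Proof of Theorem 1

By Property 1, it suffices to define a set that is nonempty exactly when $N\in A$. First let $N$ be large, and take $W$ from Property 2.

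**Step 1: A short description of $N$.** For $j=0,1,2,3$, the singleton $\{W-j\}=\{W\}\ominus\{j\}$ is definable. The equation
$$M_j=\{0\}\cup(M_j+\{W-j\})$$
has a unique solution, namely the multiples of $W-j$ in $U$. Therefore
$$\rho M_j\cap(\{W-j\}\ominus\mathit{Pos})=\{r_j\},\qquad r_j=N\bmod(W-j).$$

The pairwise greatest common divisors of four consecutive integers have product at most 12. So the least common multiple of the four moduli is at least $(W-3)^4/12$. For large $W$, this exceeds $9W^3>N$. By the Chinese remainder theorem, $N$ is then the least nonnegative integer with these residues. It can be computed from the binary notations of $W,r_0,\dots,r_3$ in time polynomial in $\log W$.

**Step 2: A machine with $W$ cells.** Consider a deterministic one-tape machine on cells $0,\dots,W-1$. Initially, its head is on cell 0, and six distinguishable marks are placed on cells $0,W-1,r_0,\dots,r_3$. A cell may carry several marks. The machine preserves the two end marks and never leaves the segment. It proceeds as follows.

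1. It obtains $W,r_0,\dots,r_3$ in binary by carrying a binary counter along the tape. This takes $O(W\log W)$ steps.
2. It computes $N$ as in Step 1.
3. It simulates the given machine for $A$, using $O(N^{2\delta})$ steps and $O(N^\delta)$ cells.
4. It keeps its final configuration unchanged.

We have $W=\Theta(N^{1/3})$ and $\delta<1/3$. Thus the work space needed is $o(W)$, and the total time is $o(N/W)$. Fix $N_0\ge72$ such that, for all $N\ge N_0$, Step 1 applies, the space suffices, and the machine halts in fewer than $\lfloor N/W\rfloor-1$ steps. Such an $N_0$ is computable from the given machine and its time bound.

**Step 3: The computation as a set system.** The *content* of a cell consists of its symbol, its marks, and the control state if the head is there. The next content is a function $f(\beta,\gamma,\eta)$ of the contents of the left neighbor, the cell itself, and the right neighbor. The function ignores $\beta$ if $\gamma$ has the left end mark, and ignores $\eta$ if $\gamma$ has the right end mark.

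Let $I_\alpha$ be the set of cells with initial content $\alpha$. It is a Boolean combination of six definable singletons inside $\{0,\dots,W-1\}=\{W\}\ominus\mathit{Pos}$. The complement of a singleton $\{r\}$ in $U$ is $(\{r\}\ominus\mathit{Pos})\cup(\{r\}+\mathit{Pos})$. Hence $I_\alpha$ is definable.

Represent cell $p$ after $t$ steps by the number $tW+p$. For each content $\alpha$, introduce the equation
$$
C_\alpha=I_\alpha\cup\bigcup_{f(\beta,\gamma,\eta)=\alpha}
\Big((C_\beta+\{W+1\})\cap(C_\gamma+\{W\})\cap(C_\eta+\{W-1\})\Big),
$$
omitting the first of the three factors when $\gamma$ has the left end mark.

We claim that, in any solution, each $m\le N$ belongs to exactly the set $C_\alpha$ given by the content that $m$ represents. For $m<W$, the middle factor excludes $m$, so only $I_\alpha$ contributes. For $m\ge W$, the factors refer to the smaller numbers $m-W-1$, $m-W$, and $m-W+1$. These represent the three relevant cells one step earlier, except at a row boundary, where the irrelevant argument is omitted or ignored. The claim follows by induction on $m$.

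Let $C$ be the union of the $C_\alpha$ whose content includes the accepting state. For $N\ge N_0$, the final configuration is represented within $U$. So $C\ne\varnothing$ iff $N\in A$.

**Step 4: Small values of $N$.** For fixed $n$, write $\{n\}$ for the sum of $n$ copies of $\{1\}$, which is empty if $n>N$. The definable set
$$\Big(\big((C\ominus U)\cap\{0\}\big)+\{N_0\}\Big)\ \cup\bigcup_{n\in A,\ n<N_0}\big(\{n\}\cap\rho\{0\}\big)$$
is nonempty iff $N\in A$, for every $N\ge1$. ∎

### D. Proof of Corollary 1

Solvability of $G_N$ is decidable uniformly in $G$ and $N$, and in time $N^{O(1)}$ for fixed $G$ (Appendix B-F). This gives the upper bounds.

For a Turing machine $M$, let $A_M$ contain one integer code for each halting computation of $M$, on any input. This set is in $\mathsf P$, with an explicit time bound. It is nonempty iff the domain of $M$ is nonempty, and finite iff that domain is finite. These two problems are $\Sigma^0_1$-complete and $\Sigma^0_2$-complete, respectively. Apply Theorem 1 to $A_M$ for item 1, and to its complement for items 2 and 3.

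For item 4, pad an EXPTIME-complete language so that inputs of length $n$ are decided in time $O(2^{n/4})$. Read its words, preceded by a 1, as binary numbers, and apply Theorem 1. ∎

### E. Proof of Theorem 2

**Part 1.** Call two clock values equivalent if they are the same integer or lie in the same interval $(k,k+1)$ with $k\in\mathbb N$. Equivalent values enable the same edges and have equivalent successors. Over $\mathbb R_{\ge0}$, and over $T_N$ with $N\ge2$, waiting visits the same sequence of classes.

Given an admissible set over one of these domains, the states over another that are equivalent to its members therefore satisfy (A1)–(A3). This leaves only the four listed spectra.

They all occur. The sinks give $\varnothing$ and $\{1,2,\dots\}$. A marked location with $\mathsf u[0<x<1]$ to $\bot$ gives $\{1\}$. An unmarked location with $\mathsf c[0<x<1]$ to $\top$ gives $\{2,3,\dots\}$.

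**Part 2.** Put $h=1/N$, and let $T'$ be $T_{N'}$ or $\mathbb R_{\ge0}$. An *embedding* of a valuation $u$ over $T_N$ into a valuation $u'$ over $T'$ is an increasing bijection $\Phi:\mathbb R\to\mathbb R$ such that
$$\Phi(0)=0,\qquad\Phi(t+1)=\Phi(t)+1,\qquad\Phi(T_N)\subseteq T',$$
and $\Phi(-u(w))=-u'(w)$ for both clocks $w$. It suffices to specify $\Phi$ on $h\mathbb Z$ and interpolate linearly. Since $T'$ has at least $N$ points in $[0,1)$, the zero valuation embeds into itself.

For real $\Delta\ge0$, the valuations $u+\Delta$ and $u'+\Phi(\Delta)$ satisfy the same clock constraints, also after any reset. Indeed, $\Phi$ preserves all comparisons among $\Delta$, $-u(x)$, $-u(y)$, and their integer translates. Embeddings are preserved by resets. They are also preserved by the paired delays $h$ and $\Phi(h)$, on replacing $\Phi$ by $t\mapsto\Phi(t+h)-\Phi(h)$.

Closedness is used through the following fact:

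> $(*)$ Let $u$ be a valuation over $T_N$ and $r$ a reset set. If a closed constraint holds at $(u+\theta)[r]$ for some $0<\theta<h$, then it holds for all $0\le\theta\le h$.

This is true because no comparison changes its truth value strictly between two ticks, and closed constraints are preserved under limits.

Let $H$ be admissible over $T_N$ and contain the initial state. Define $H'$ to consist of the following states:

- **Type I:** $(l,u')$, where $(l,u)\in H$ and $u$ embeds into $u'$.
- **Type II:** $(l,u'+\eta)$, where $(l,u)\in H$, a tick leads from it to $(l,u+h)\in H$, $\Phi$ embeds $u$ into $u'$, and $\eta\in T'$ satisfies $0<\eta<\Phi(h)$.

The initial state has type I. We verify admissibility.

*(A3).* From a state of type II, waiting within $H'$ reaches type I. From type I, any path in $H$ can be copied in $H'$, with each tick replaced by the corresponding delay $\Phi(h)$.

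*(A2).* Wait until type I is reached, and then copy ticks as long as they stay in $H$. If this continues forever, all delays stay in $H'$. If a tick would leave $H$, a forcible event leads into $H$, and its copy leads into $H'$. If no tick is possible, then by $(*)$, applied to the invariant, no positive delay is possible over $T'$ either.

*(A1).* For type I, this is immediate. Suppose an uncontrollable edge with reset $r$ and target $l_1$ is enabled at a state $(l,u'+\eta)$ of type II. Apply $(*)$ to its guard and its target invariant. The edge is then enabled at both $u$ and $u+h$, so
$$(l_1,u[r])\in H\qquad\text{and}\qquad(l_1,(u+h)[r])\in H.$$
If $r=\varnothing$, the successor has type II, since $(*)$ also permits the tick in $l_1$. If both clocks are reset, the successor has type I.

By symmetry, it remains to consider $r=\{x\}$. The successor valuation is $v'=(0,u'(y)+\eta)$.

- Suppose $u(y)$ is not an integer. On $h\mathbb Z$, change the image of each integer $k$ to $k+\eta$, and leave the other values of $\Phi$ unchanged. The resulting map $\Phi_1$ is increasing and still sends $-u(y)$ to $-u'(y)$. Thus $\Phi_1-\eta$ embeds $(0,u(y))$ into $v'$.
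- Suppose $u(y)$ is an integer. Change instead the image of each $k+h$ to $k+\eta$. The resulting map $\Phi_2$ is increasing. Since $N\ge2$, the image of $-u(y)$ is unchanged. Thus $t\mapsto\Phi_2(t+h)-\eta$ embeds $(0,u(y)+h)$ into $v'$.

In both cases, the successor has type I. Hence $H'$ is admissible, and only the listed spectra are possible.

They all occur. The sink $\bot$ gives $\varnothing$. Property 1, applied to the sum of $n$ copies of $\mathit{Pos}$, gives $\{n,n+1,\dots\}$. For $\{1\}$, take a marked initial location with $\mathsf u[y\le1;\,x:=0]$ into an unmarked location, which has the edges $\mathsf c[x=0\wedge y=0]$ and $\mathsf c[x=0\wedge y=1]$ to $\top$. The union gadget gives the remaining sets. ∎

### F. Proof of Theorem 3

The implication from 2 to 1 is trivial.

**From 1 to 3.** Let $G$ have $c\ge1$ clocks and largest constant $K$. Identify valuations over $T_N$ that agree on all comparisons of clocks and clock differences with $j/N$, for $0\le j\le KN$. This equivalence is a bisimulation of $G_N$.

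Sort the clock values together with 0, and shorten every gap larger than $K$ to $K+1/N$. This gives an equivalent valuation bounded by $c(K+1)$. Hence the quotient has $O(N^c)$ states.

Its greatest admissible set is found by repeatedly deleting states that violate (A1)–(A3), in time polynomial in its size. Thus $\mathrm{Spec}(G)$ is decidable in time $O(N^{\kappa c})$, where $\kappa$ is an absolute constant. By the time hierarchy theorem, no fixed $c$ gives all of $\mathsf E$.

**From 3 to 2.** The unary language $\{1^N\mid N\notin A\}$ is decidable in polynomial time. Every polynomial-time language is accepted by an alternating two-way multihead finite automaton [18], [19]. Fix such an automaton, with a successor for every nonhalting configuration.

On input $1^N$, its heads can be represented by counters modulo $N$, with visits to the endmarkers recorded in the finite control. Zero tests and cyclic decrements suffice, since an increment equals $N-1$ decrements, which a spare counter can count.

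Use the clocks $x,y,z$, a reference clock $w_0$, and a clock $w_i$ for each counter. Include the closed construction of Appendix B-A for a variable with value $\mathit{Unit}$. The following gadgets are entered and left with $x=y=0$.

- *Choice.* Use the union gadget for a choice by the supervisor, and the intersection gadget for a choice by the plant.
- *Test of $w_i=k$, for $k\in\{0,1\}$.* An unmarked location has an edge $\mathsf c[x=0\wedge w_i=k]$ to the exit "yes". It also has an edge $\mathsf c[x=0]$ to a marked location, which has $\mathsf u[x=0\wedge w_i=k]$ to $\bot$ and $\mathsf u[x=0]$ to the exit "no". The entry is winning iff the correct exit is winning.
- *Beat.* An unmarked location has an edge $\mathsf c[y\le1;\,x:=0]$ to a marked location. The latter has $\mathsf u[x=0]$ to $q_{\mathit{Unit}}$ and $\mathsf u[x=0;\,y:=0]$ to the exit. The first of these edges requires the chosen delay to be $1/N$. So the entry is winning iff the exit is winning one tick later.

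Join consecutive gadgets through a marked location with a single edge $\mathsf u[x=0]$, which may reset some of the $w_i$. The resulting plant is closed and simple.

Counter values $n_i\in\{0,\dots,N-1\}$ are represented by $w_0=0$ and $w_i=n_i/N$. A *round* repeats beats. After each beat, it tests the clocks $w_i$ and resets those equal to 1. It ends once $w_0$ has been reset. A round thus takes $N$ beats and restores all values.

To decrement counter $i$, perform a round and also test $w_i=0$ before each beat. The first time this test succeeds, reset $w_i$ once more after the following beat. If $n_i\ge1$, this extra reset follows beat $N-n_i+1$, and the final value is $(n_i-1)/N$. If $n_i=0$, it follows the first beat, and the final value is $(N-1)/N$.

Now give the existential choices of the automaton to the plant, and its universal choices to the supervisor. Send accepting configurations to $\bot$ and rejecting ones to $\top$. On the represented configurations, the equations for winning are the duals of those for acceptance. Acceptance is a least fixed point and winning is a greatest one, so exactly the nonaccepted configurations are winning. By Lemma 2, $G_N$ is solvable iff $N\in A$. ∎

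### G. Proof of Theorem 4

Apply Property 1 to $\mathit{Unit}$. The resulting plant $G^-$ is solvable over every $T_N$, but not in dense time.

Next apply it to the equation $D=D+\mathit{Pos}$, which expresses an infinite descent of the kind used in [7]. Over $T_N$, every solution is empty, since it can have no least element. In dense time, $(0,1]$ is a solution. The resulting plant $G^+$ is therefore solvable only in dense time.

Let $G$ be a simple plant constructed above, and take $G^-$ and $G^+$ on its clocks, in their closed versions if $G$ is closed. Add a new initial location with the intersection gadget leading to the initial locations of $G$ and $G^-$. By Lemma 2, this preserves the spectrum and makes the plant unsolvable in dense time. Using instead the union gadget with $G$ and $G^+$ preserves the spectrum and makes the plant solvable in dense time. ∎
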